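# The Price of Sensor Noise in Online Control of Continuous-time Linear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the cost of sensor noise in non-stochastic control of a known continuous-time linear system. An oblivious adversary chooses a bounded disturbance with bounded derivative and convex costs that are Lipschitz in time. The benchmark is the best stable linear feedback of the exact state. The learner samples the state every $h$ time units, with Gaussian noise of variance $\sigma^2\le1$. For small $h$ we obtain expected regret $O(\sqrt T+Th+T(\sigma^2h)^\rho)$, where $\rho=2/5$ for convex costs, $5/7$ for smooth costs and $10/13$ for quadratic costs. The last term is optimal up to logarithmic factors on every system where some benchmark gain acts on the state, even if measurement times are adaptive. In particular, at a fixed noise level, the regret per unit time for quadratic costs is polynomially larger than the achievable mean squared estimation error, of order $h^{4/5}$. For controllers that read the costs only once per unit time, the optimal exponent for quadratic costs drops to $3/4$.

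## 1 Introduction

A digital controller sees a continuously evolving plant through finitely many measurements. Li, Dong, Chang, Wang and Zhang [10] showed that such a controller can compete with continuous linear feedback under adversarial disturbances and costs. Their algorithm has a fast level that applies feedback and a slow level that learns from the costs. With $T^{3/2}$ samples, its regret is $O(\sqrt T\log T)$.

That guarantee uses exact samples. With a noisy sensor, the controller has to average, and the disturbance can change inside the averaging window. We therefore ask:

> *How fast must a noisy sensor be sampled for an online controller to compete with noiseless linear feedback?*

Nonparametric statistics suggests an answer. Put $\varepsilon=\sigma^2h$. The uncontrolled state has two bounded derivatives, so it can be estimated with error $\varepsilon^{2/5}$. One would expect regret $\varepsilon^{2/5}$ per unit time for Lipschitz costs and $\varepsilon^{4/5}$ for smooth costs.

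The first prediction is right and the second is wrong. With the disturbance and cost assumptions of [10], the noise term in the minimax regret is $T\varepsilon^\rho$, up to logarithms, with the following exponents.

| Case | Costs | $\rho$ | Samples for $\tilde O(\sqrt T)$ regret, $\sigma$ fixed |
|---|---|---|---|
| (a) | convex | $2/5$ | $T^{9/4}$ |
| (b) | smooth convex | $5/7$ | $T^{17/10}$ |
| (c) | convex quadratic, read once per unit time | $3/4$ | $T^{5/3}$ |
| (d) | convex quadratic | $10/13$ | $T^{33/20}$ |

The lower bounds hold on every system with a benchmark gain $K$ such that $BK\ne0$. In cases (b) and (d), the disturbance carries a faint forecast of future costs. Noiseless feedback acts on this forecast automatically, while the learner can barely detect it.

Cases (c) and (d) show that the two-level design is itself suboptimal for quadratic costs. To reach $10/13$, we feed the cost gradient into the fast loop.

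## 2 Related Works

**Online Control.** Agarwal et al. [1] introduced non-stochastic control, using online convex optimization with memory [2]. Simchowitz, Singh and Hazan [13] allow noisy partial observations, but their benchmark has the same sensor as the learner. Our slow level uses their policy parametrization and the weighted, untruncated memory of Kumar, Dean and Kleinberg [9]. Goel and Hassibi [5] compare measurement feedback with a clairvoyant controller for known quadratic costs in discrete time. Han, Kostina and Hassibi [7] study online LQR under quantization.

**Online Continuous Control.** The closest work is [10], which gives an upper bound for exact samples and no lower bound. Zhou, Li and Zhang [15] treat unknown dynamics driven by Brownian noise. We know of no earlier regret bounds for the problem of [10] with noisy samples.

**Estimation and Information.** The exponent $2/5$ is classical in regression [14] and online filtering [8]. Undersmoothing and higher-order kernels are standard ways to reduce the bias of plug-in functionals [3, 6]. Our lower bound borrows the idea of an informed trader from Pikovsky and Karatzas [11]. It limits the learner's advantage by an entropy argument of the kind used by Russo and Zou [12].

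## 3 Problem Setting

### 3.1 Continuous-time Linear Systems with Noisy Samples

The matrices $A,B$ are known, the horizon $T\ge1$ is an integer, and
$$\dot x_t=Ax_t+Bu_t+w_t,\qquad x_0=0 .$$
We write $\zeta=(x,u)$ and $J=\int_0^Tc_t(\zeta_t)\,dt$. A measurement at time $t_j$ returns $y_j=x_{t_j}+\xi_j$, where the $\xi_j\sim N(0,\sigma^2I)$ are independent and $0<\sigma\le1$.

The *record* at time $t$ consists of the algorithm's random seed, the measurements so far, and the functions $c_r$ for $r\le t$. All decisions at time $t$ are measurable functions of the record. We use three terms:

- A **sampled** algorithm measures at times $h,2h,\dots$ and holds its input constant between them.
- An **adaptive** algorithm takes at most $T/h$ measurements at times of its choice and may apply any integrable input. This includes sampled algorithms.
- An algorithm is **slow** if its record contains $c_r$ only for $r\le\lfloor t\rfloor$. A two-level controller that updates its policy once per unit time is slow.

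### 3.2 Assumptions

The disturbance and costs are fixed before the interaction.

**Assumption 1.** The disturbance is continuously differentiable, with $\|w_t\|,\|\dot w_t\|\le W$.

**Assumption 2.** Each $c_t$ is convex. For every $D\ge1$, on the ball $\|\zeta\|\le D$, the function $c_t$ is $GD$-Lipschitz, $|c_t|\le GD^2$, and $|c_t-c_{t'}|\le GD^2|t-t'|$.

These are the assumptions of [10], with one name for their cost constants and with the radius taken to be at least one.

Case (a) imposes nothing more. In case (b), $\nabla c_t$ is $G$-Lipschitz in $\zeta$. In cases (c) and (d), each $c_t$ is a polynomial of degree at most two. Its coefficients are then bounded and Lipschitz in $t$, by equivalence of norms. Case (c) admits only slow algorithms.

### 3.3 Stable Policies

Write $A_K=A-BK$. The benchmark class $\mathcal K$ is any nonempty set of gains with
$$\|K\|\le\kappa,\qquad \|e^{A_Kt}\|\le\kappa^2e^{-\gamma t}\quad(t\ge0).$$
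The $(\kappa,\gamma)$-strongly stable gains of [10] satisfy these bounds. Let $\zeta^K$ and $J(K)$ be the trajectory and cost of $u_t=-Kx_t$.

### 3.4 Regret Formulation

We set
$$\mathrm{Regret}(\mathcal A)=\mathbb EJ(\mathcal A)-\inf_{K\in\mathcal K}J(K).$$
The constants $c,C$, and those in $O(\cdot)$, may depend on $A,B,W,G,\mathcal K,\kappa,\gamma$. They never depend on $T$, $h$, $\sigma$ or the adversary's choices.

## 4 Algorithm Design

We first build an ideal controller $\mathcal I$, which uses periodic samples but varies its input continuously. We then track it with a held input.

Let $\bar\varepsilon=\max\{\sigma^2h,h^{1/\rho}\}$. The bandwidths in cases (a)–(d) are, in order,
$$b=\bar\varepsilon^{1/5},\quad \bar\varepsilon^{2/7},\quad \bar\varepsilon^{1/4},\quad \bar\varepsilon^{3/13}.$$
For $h\le1$, each choice gives $h\le b^2\le1$ and $\bar\varepsilon\le b^3$.

Set $x,u,w$ to zero at negative times, and $y_j=\xi_j=0$ for $j\le0$. Propagating sample $j$ to time $t$ gives
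$$x_{t|j}=e^{A(t-jh)}y_j+\int_{jh}^te^{A(t-r)}Bu_r\,dr .$$
Its error does not depend on the input:
$$x_{t|j}-x_t=e^{A(t-jh)}\xi_j-\int_{jh}^te^{A(t-r)}w_r\,dr. \tag{1}$$

**Definition 1 (Filter).** Fix $k\in C_c^\infty(0,1)$ with $\int k=1$ and $\int r^ik(r)\,dr=0$ for $i=1,2,3$. Let
$$\hat x_t=\sum_j\alpha_j(t)x_{t|j},\qquad \alpha_j(t)=\frac{k((t-jh)/b)}{\sum_ik((t-ih)/b)},\qquad e_t=\hat x_t-x_t .$$

The bias of this filter is described by
$$\psi(r)=\int_r^1(s-r)k(s)\,ds\quad(0\le r\le1),$$
extended by zero. The moment conditions give $\int\psi=\int r\psi(r)\,dr=0$.

For an input signal $\nu$, define
$$(\mathcal P_K\nu)_t=\int_0^te^{A_K(t-r)}B\nu_r\,dr,\qquad \mathcal S_K\nu=(\mathcal P_K\nu,\ \nu-K\mathcal P_K\nu).$$
Fix $K_0\in\mathcal K$ and apply $u=-K_0\hat x+\nu$. Let $z$ solve $\dot z=A_{K_0}z-BK_0e+w$ with $z_0=0$, and put $\hat z=z+e$. The resulting trajectory is
$$\zeta[\nu]=(z,-K_0\hat z)+\mathcal S_{K_0}\nu .$$
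The signal $\hat z$ does not depend on $\nu$. The controller computes it as $\hat x-\mathcal P_{K_0}\nu$.

**Definition 2 (Policy class).** For $M=(M^0,M^1(\cdot))$, let
$$(M\hat z)_t=M^0\hat z_t+\int_0^tM^1(r)\hat z_{t-r}\,dr,\qquad \|M\|^2=\|M^0\|_F^2+\int_0^\infty e^{\gamma r}\|M^1(r)\|_F^2\,dr .$$
Let $\mathcal M$ be a centered closed ball of constant radius that contains
$$M_K=\big(K_0-K,\ r\mapsto(K_0-K)e^{A_Kr}B(K_0-K)\big)\quad\text{for all }K\in\mathcal K .$$

The input $\nu=M_K\hat z$ implements $u=-K\hat x$. Indeed, that feedback has $\nu=(K_0-K)(\hat z+\mathcal P_{K_0}\nu)$, which gives $\mathcal P_{K_0}\nu=\mathcal P_K((K_0-K)\hat z)$.

The next ingredient lets the fast loop react to the costs.

**Definition 3 (Hedge).** Put $\delta=\bar\varepsilon^{5/13}$, $R(r)=2\int\psi(s)\psi(s+r)\,ds$ and $m=\int_0^1rR(r)\,dr$. For a signal $g$, extended by $g_0$ to negative times, let
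$$(\mathcal Hg)_t=\frac\delta b\int_0^1R(r)g_{t-br}\,dr+m(g_t-g_{t-\delta}).$$
In cases (a)–(c), set $\nu(M)=M\hat z$. In case (d), set
$$\nu(M)=M\hat z-\mathcal Hg(M),\qquad g_t(M)=\nabla_uc_t\big(\zeta_t[M\hat z]+(e_t,0)\big).$$

In every case, $\nu(M)$ is affine in $M$ and can be computed causally.

**Definition 4 (Surrogate loss).** Let $\tilde x_t=\hat x_t$ in cases (a) and (b). In cases (c) and (d), let $\tilde x_t=x_{t|j}$ with $j=\lfloor t/h\rfloor+1$. Put $\tilde e=\tilde x-x$ and
$$f_i(M)=\int_i^{i+1}c_t\big(\zeta_t[\nu(M)]+(\tilde e_t,0)\big)\,dt .$$

The function $f_i$ is convex. It is known by time $i+2$, because $z+\tilde e=\tilde x-\mathcal P_{K_0}\nu$ for the input $\nu$ actually played. In the analysis, a sample beyond the horizon is interpreted through (1), with $w=0$ after $T$.

> **Algorithm 1: Filtered online control**
>
> 1. Set $\eta=T^{-1/2}$ and $M_i=0$ for $i\le0$.
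> 2. At time $i+2$, compute $M_{i+1}=\Pi_{\mathcal M}(M_i-\eta\nabla f_i(M_i))$, using a subgradient if needed.
> 3. On $[i,i+1]$, let $M(t)$ move linearly from $M_{i-3}$ to $M_{i-2}$. The ideal input is $u_t=-K_0\hat x_t+\nu_t(M(t))$.
> 4. On $[jh,(j+1)h)$, apply $u'_t=u_{jh}-K_0\Delta_{jh}$ to the plant, where $\dot\Delta=A\Delta+B(u'-u)$ and $\Delta_0=0$.
> 5. Subtract $\Delta_{jh}$ from the $j$-th measurement before passing it to the ideal controller.

The plant state equals the ideal state plus $\Delta$. Step 5 therefore supplies exactly the measurements of the ideal system.

## 5 Main Result

Let $\varepsilon=\sigma^2h$, and let $\rho=2/5,\ 5/7,\ 3/4,\ 10/13$ in cases (a)–(d).

**Theorem 1.** *Under Assumptions 1 and 2, there are $C,h_0>0$ such that, in each case and for all $h\le h_0$, Algorithm 1 satisfies*
$$\mathrm{Regret}(\mathcal A)\le C\big(\sqrt T+Th+T\varepsilon^\rho\big).$$
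*It is a sampled algorithm, and it is slow in cases (a)–(c).*

**Theorem 2.** *Suppose $BK\neq0$ for some $K\in\mathcal K$. There are $c,\varepsilon_0>0$ such that the following holds for $\varepsilon\le\varepsilon_0$. In each case, for every adaptive algorithm (required to be slow in case (c)), some disturbance and costs satisfying the assumptions of that case give*
$$\mathrm{Regret}(\mathcal A)\ge\frac{c\,T\varepsilon^\rho}{\log^{\iota}(1/\varepsilon)},$$
*where $\iota=0,\ 1/7,\ 0,\ 2/13$ in cases (a)–(d). In cases (b)–(d), the costs are strongly convex.*

The hypothesis is automatic when $A$ is not Hurwitz. The proof uses a single gain $K$, so the bound persists if the learner is told which gain to compete with.

Solving $Th^\rho=\sqrt T$ gives the sample requirement.

**Corollary 3.** *Under the hypothesis of Theorem 2 and for fixed $\sigma$, the number of measurements necessary and sufficient for $\tilde O(\sqrt T)$ regret is $\tilde\Theta(T^{1+1/(2\rho)})$.*

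**Challenge and Proof Sketch.** The filter has variance $\varepsilon/b$ and bias $b^2$. The benchmark need not be a stationary point of the total cost, so the bias enters at first order even for smooth costs. It is harmful when the cost gradient oscillates on the time scale $b$. The size of that oscillation is at most $\sqrt b$ for smooth costs and $b$ for quadratic costs. Balancing $\varepsilon/b$ against $b^{5/2}$ and $b^3$ gives $5/7$ and $3/4$.

The hedge earns a profit from this same oscillation. If its size is $s$, the bias costs $b^2s$, while the hedge earns $\delta s^2/b$ and costs $\delta^2$. The worst case is $b^5/\delta+\delta^2$, which leads to $10/13$.

The lower bound has to prevent such profits, because the learner sees the costs in real time. We add to a quadratic cost a linear term whose total is a stochastic integral of the state against a Brownian motion of variance rate $q$. This term has mean zero without advance information. We then hide the sign of each upcoming increment in a state bump of width $\tau$ and height $\tau^2$.

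The benchmark gains $\sqrt q\,\tau^{5/2}$ per unit time, and the learner gains at most $q\tau^6/\varepsilon$. The best $\tau$ leaves a gap of $(q\varepsilon^5)^{1/7}$. Smooth costs permit $q$ of nearly constant order. Quadratic costs require smoothing the Brownian coefficient, which returns about $q^2$ to the learner. The balance $q\approx\varepsilon^{5/13}$ again gives $10/13$.

Complete proofs are in the appendix.

## 6 Conclusion, Limitations and Future Directions

We have identified the noise term in the minimax regret for convex, smooth and quadratic costs. For the last two classes it exceeds the mean squared filtering error. For quadratic costs, attaining it requires reading the costs more often than a slow controller does.

Factors of $\log^{1/7}$ and $\log^{2/13}$ remain between the bounds in cases (b) and (d). We do not claim that the additive terms $\sqrt T+Th$ are optimal. We assume known dynamics, Gaussian sensor noise and an oblivious adversary, and we do not optimize dimension dependence or computation. Partial observation and smoother disturbances are natural next cases.

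---

# Appendix

## A Proof of Theorem 1

For any trajectory, let $\hat J=\int_0^Tc_t(\zeta_t+(\tilde e_t,0))\,dt$. The symbols $J(M)$ and $\hat J(M)$ refer to $\zeta[\nu(M)]$. For each $K\in\mathcal K$,
$$\mathbb EJ(\mathcal A)-J(K)=R_0+R_1+R_2+R_3,$$
where
$$\begin{aligned}
R_0&=\mathbb E[J(\mathcal A)-J(\mathcal I)],\\
R_1&=\mathbb E[J(\mathcal I)-\hat J(\mathcal I)]+\mathbb E[\hat J(M_K)-J(M_K)],\\
R_2&=\mathbb E[\hat J(\mathcal I)-\hat J(M_K)],\\
R_3&=\mathbb EJ(M_K)-J(K).
\end{aligned}$$
These terms are the costs of holding the input, using surrogate losses, learning the policy, and imitating $K$ through a noisy sensor.

Lemmas 5–7 bound their sum by $C(\sqrt T+Th+T\bar\varepsilon^\rho)$, uniformly in $K$. Since $\bar\varepsilon^\rho=\max\{\varepsilon^\rho,h\}$, the theorem follows. ∎

## B Key Lemmas

Write $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$. Call a random signal $X$ *regular* if, for every finite $p$,
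$$\|X_t\|_p\le C_p,\qquad\|X_t-X_{t'}\|_p\le C_p|t-t'| .$$
For affine maps of $M$, we use the supremum norm over $\mathcal M$.

Let $\bar e=\mathbb Ee$ and $\lambda^2=b^4+\bar\varepsilon/b$. Then $\lambda\le2\bar\varepsilon^\rho$ in case (a), and $\lambda^2\le2\bar\varepsilon^\rho$ in the other cases.

**Lemma 4.** *The error $e$ is regular, and $e_t-\bar e_t$ is a linear function of the $\xi_j$ with $t-b<jh<t$. For $t\ge b$, we have $\|\bar e_t\|\le Cb^2$ and $\|e_t\|_2\le C\lambda$. For every measurable $F$ bounded by a constant,*
$$\Big|\int_0^T\langle F_t,\bar e_t\rangle dt\Big|\le C(1+Th)+Cb^2\int_0^{T-b}\Big\|\int_0^1\psi(r)e^{brA^\top}F_{t+br}\,dr\Big\|dt. \tag{2}$$
*If $F$ is also $\theta$-Hölder with constant $O(1)$, where $\theta\le1$, the right side is at most $C(1+Th+Tb^{2+\theta})$.*

**Lemma 5.** *The ideal trajectory and the map $M\mapsto\zeta[\nu(M)]$ are regular. So is $M\mapsto g(M)$ in case (d). Moreover, $R_0\le CTh$ and $R_2\le C\sqrt T$.*

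**Lemma 6.** $R_1\le C(1+T\bar\varepsilon^\rho)$.

**Lemma 7.** $R_3\le C(1+T\bar\varepsilon^\rho)$.

We use two consequences of Assumption 2. The first is
$$|c_t(\zeta)-c_t(\zeta')|\le C(1+\|\zeta\|+\|\zeta'\|)\|\zeta-\zeta'\|. \tag{3}$$

The second concerns case (b). Approximate each directional derivative by a difference quotient of step $s\le1$. On bounded sets this gives $\|\nabla c_t-\nabla c_{t'}\|\le C(s+|t-t'|/s)$. Taking $s=|t-t'|^{1/2}$ shows that
$$t\mapsto\nabla c_t(\zeta_t)\ \text{ is }\tfrac12\text{-Hölder along bounded Lipschitz paths.} \tag{4}$$
In cases (c) and (d), this map is Lipschitz.

## C Proof of Lemma 4

Let $k_b(s)=k(s/b)/b$ and $S_t=h\sum_jk_b(t-jh)$. For a compactly supported Lipschitz function $F$, a Riemann sum of mesh $h$ differs from $\int F$ by at most $h\int\|F'\|$. Hence $|S_t-1|\le Ch/b\le C\sqrt h$ and $|\dot S_t|\le Ch/b^2\le C$. For small $h$, it follows that
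$$\sum_j|\alpha_j|\le C,\quad\sum_j\alpha_j^2\le\frac{Ch}b,\quad\sum_j|\dot\alpha_j|\le\frac Cb,\quad\sum_j\dot\alpha_j^2\le\frac{Ch}{b^3}.$$

By (1),
$$e_t-\bar e_t=\sum_j\alpha_j(t)e^{A(t-jh)}\xi_j .$$
This Gaussian vector has second moment $O(\bar\varepsilon/b)$. Its derivative has second moment $O(\bar\varepsilon/b^3)=O(1)$.

The integral in (1) is $O(b)$ on the support of $\alpha_j$, and its derivative is $O(1)$. Thus $\bar e$ is bounded and Lipschitz, and $e$ is regular.

For $t\ge b$, put $\Phi_t(s)=\int_0^se^{Ar}w_{t-r}\,dr$. Since $\int\|(k_b\Phi_t)'\|\le C$,
$$\bar e_t=-\int k_b\Phi_t+O(h).$$
We have $\Phi_t(0)=0$ and $\Phi_t''(r)=e^{Ar}(Aw-\dot w)_{t-r}$. Taylor's formula with integral remainder and $\int rk(r)\,dr=0$ give
$$\bar e_t=b^2\int_0^1\psi(r)e^{brA}(\dot w-Aw)_{t-br}\,dr+O(h).$$
This proves the pointwise bounds, because $h\le b^2$.

Pair this identity with $F_t$, integrate, and change variables from $t$ to $t-br$. The boundary intervals contribute $O(1)$, which proves (2). The last claim follows by subtracting $F_t$ inside the inner integral, using $\int\psi=0$. ∎

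## D Proof of Lemma 5

**Regularity.** By Lemma 4 and stability, $z$ and $\hat z$ are regular. Since $\hat z_0=0$, its extension by zero is regular as well. Cauchy–Schwarz gives
$$\|(M\hat z)_t\|\le\|M\|\Big(\|\hat z_t\|^2+\int_0^\infty e^{-\gamma r}\|\hat z_{t-r}\|^2dr\Big)^{1/2}.$$
The same inequality holds for increments, so $M\mapsto M\hat z$ is regular.

Regularity is preserved by $\mathcal S_{K_0}$ and by affine maps with bounded Lipschitz coefficients. It is also preserved by $\mathcal H$, which is convolution with a measure of total variation $O(1)$. Thus $g(M)$, $\nu(M)$ and $\zeta[\nu(M)]$ are regular. The path $M(t)$ is bounded and Lipschitz with deterministic constants, so the ideal trajectory is regular too.

**The term $R_0$.** On $[jh,(j+1)h)$,
$$\dot\Delta_t=A_{K_0}\Delta_t+B(u_{jh}-u_t)+BK_0(\Delta_t-\Delta_{jh}).$$
Let $D=\sup_{t\le T}\|\Delta_t\|_2$, which is finite. Then $\|\dot\Delta_t\|_2\le C(D+h)$, and stability gives $D\le Ch+Ch(D+h)$. For small $h$, this implies $D\le Ch$ and $\|u'_t-u_t\|_2\le Ch$. Now (3) gives $R_0\le CTh$.

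**The term $R_2$.** For convex losses on a Hilbert space, projected subgradient descent satisfies [16]
$$\sum_{i<T}\big(f_i(M_i)-f_i(M_K)\big)\le\frac{\|M_K\|^2}{2\eta}+\frac\eta2\sum_{i<T}\|\nabla f_i(M_i)\|^2 .$$
The subgradients have bounded moments, by (3), regularity and the bounded moments of $\tilde e_t$. The right side therefore has expectation $O(\sqrt T)$.

For $t\in[i,i+1]$ and $r\le t$, the same moment bound gives $\|M(r)-M_i\|_4\le C\eta(1+t-r)$. Hölder's inequality and exponential stability then show that the ideal trajectory satisfies
$$\|\zeta_t-\zeta_t[\nu(M_i)]\|_2\le C\eta .$$
By (3), $\mathbb E\hat J(\mathcal I)\le\mathbb E\sum_if_i(M_i)+C\eta T$. Since $\hat J(M_K)=\sum_if_i(M_K)$, we get $R_2\le C\sqrt T$. ∎

## E Proof of Lemma 6

Let $\zeta$ be either the ideal trajectory or $\zeta[\nu(M_K)]$.

**Case (a).** By (3) and Lemma 4, $|\mathbb E[\hat J-J]|\le C(1+T\lambda)$.

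**Case (b).** Let $\zeta^\circ$ be the trajectory generated by the same realized parameter path, with $e$ replaced by zero. It is bounded and Lipschitz with deterministic constants. Stability gives $\int\|\zeta-\zeta^\circ\|^2\le C\int\|e\|^2$. By smoothness,
$$\hat J-J=\int_0^T\langle\nabla_xc_t(\zeta^\circ_t),e_t\rangle dt+O\Big(\int_0^T\|e_t\|^2dt\Big).$$

The parameters used up to time $t$ depend only on samples taken by time $t-1$. Hence $\zeta_t^\circ$ is independent of $e_t-\bar e_t$, and we may replace $e_t$ by $\bar e_t$ in the expectation of the first integral. Applying (4) and Lemma 4 to each realization gives
$$|\mathbb E[\hat J-J]|\le C\big(1+T(h+b^{5/2}+\lambda^2)\big).$$

**Cases (c) and (d).** Here
$$\hat J-J=\int_0^T\Big(\langle\nabla_xc_t(\zeta_t),\tilde e_t\rangle+\tfrac12\tilde e_t^\top(\nabla^2_{xx}c_t)\tilde e_t\Big)dt .$$
The second term is the same for both trajectories and cancels in $R_1$. By (1), $\tilde e_t$ has mean $O(h)$ and depends only on the noise of a sample taken after $t$. It is therefore independent of $\zeta_t$, so $|R_1|\le CTh$.

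In every case, the bound is $O(1+T\bar\varepsilon^\rho)$. ∎

## F Proof of Lemma 7

The input $M_K\hat z$ implements $u=-K(x+e)$, so
$$\zeta[M_K\hat z]=\zeta^K-\mathcal S_K(Ke). \tag{5}$$

**Case (a).** Stability, (3) and Lemma 4 give $R_3\le C(1+T\lambda)$.

For the other cases, let $g_t=\nabla_uc_t(\zeta^K_t)$. For $K'\in\{K,K_0\}$, define
$$p_t^{K'}=B^\top\int_t^Te^{A_{K'}^\top(r-t)}\big(\nabla_xc_r(\zeta_r^K)-K'^\top g_r\big)dr .$$
Fubini's theorem gives
$$\int_0^T\langle\nabla c_t(\zeta_t^K),(\mathcal S_{K'}\nu)_t\rangle dt=\int_0^T\langle g_t+p^{K'}_t,\nu_t\rangle dt. \tag{6}$$
The functions $\zeta^K$ and $p^{K'}$ are bounded and Lipschitz. For quadratic costs, so are $g$ and $\dot p^{K'}$.

**Cases (b) and (c).** Expanding the cost around $\zeta^K$ and using (5) and (6),
$$R_3\le I_1+C(1+T\lambda^2),\qquad I_1=-\int_0^T\langle K^\top(g+p^K),\bar e\rangle dt .$$
By Lemma 4 and (4), $I_1\le C(1+Th+Tb^{5/2})$ in case (b). In case (c), $I_1\le C(1+Th+Tb^3)$. Both bounds are $O(1+T\bar\varepsilon^\rho)$.

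**Case (d).** We proceed in four steps.

*Step 1: the multiplier of the hedge.* Let $\Psi(\omega)=\int\psi(r)e^{-i\omega r}dr$. Then
$$\int_0^1R(r)\cos(\omega r)\,dr=|\Psi(\omega)|^2=O(\omega^4),$$
so $\int_0^1R=\int_0^1r^2R(r)\,dr=0$. Consequently, $\mathcal H$ is convolution with a measure $\mu$ on $[0,b]$ such that
$$\int d\mu=0,\qquad\int d|\mu|\le C,\qquad\int r\,d|\mu|(r)\le C\delta. \tag{7}$$
Its Fourier multiplier is
$$H(\omega)=\frac\delta b\int_0^1R(r)e^{-ib\omega r}dr+m(1-e^{-i\delta\omega}).$$
The linear terms of the two summands cancel. Taylor's formula gives, for all real $\omega$,
$$\operatorname{Re}H(\omega)\ge\frac\delta b|\Psi(b\omega)|^2-C\delta^2\omega^2,\qquad|H(\omega)|\le C(\delta b^2|\omega|^3+\delta^2\omega^2). \tag{8}$$

*Step 2: expansion of the cost.* The hedge subtracts $\mathcal S_{K_0}\mathcal Hg(M_K)$ from (5). By regularity and (7), $\|(\mathcal Hg(M_K))_t\|_2\le C\delta$.

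Since $\nabla c_t$ is affine, $\mathbb Eg(M_K)=g+\tilde g$, where $\tilde g$ is a bounded matrix applied to $(\bar e,0)-\mathcal S_K(K\bar e)$. Hence $\tilde g$ is bounded and $\int\|\tilde g\|\le C(1+Tb^2)$. Moving the convolution onto the Lipschitz function $g+p^{K_0}$ and using (7),
$$\Big|\int_0^T\langle g+p^{K_0},\mathcal H\tilde g\rangle dt\Big|\le C(1+T\delta b^2).$$
Expanding the cost around $\zeta^K$ now yields
$$R_3\le I_1-I_2+C\big(1+T(\lambda^2+\delta^2+\delta b^2)\big),\qquad I_2=\int_0^T\langle g+p^{K_0},\mathcal Hg\rangle dt .$$

*Step 3: the profit of the hedge.* Extend $g$ and $p^{K_0}$ to functions supported in $[-1,T+1]$, keeping $g$, $p^{K_0}$ and $\dot p^{K_0}$ bounded and Lipschitz. Integrating over $\mathbb R$ with these extensions changes $I_2$ by $O(1)$. Define
$$\mathcal E=\int_{\mathbb R}\Big\|\int_0^1\psi(r)g_{t+br}\,dr\Big\|^2dt .$$
The $L^2(\mathbb R)$ norms of $\dot g$, $\dot p^{K_0}$ and $\ddot p^{K_0}$ are $O(\sqrt T)$. Plancherel's identity and (8) give
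$$\int\langle g,\mathcal Hg\rangle\ge\frac\delta b\mathcal E-CT\delta^2,\qquad\Big|\int\langle p^{K_0},\mathcal Hg\rangle\Big|\le CT(\delta b^2+\delta^2).$$

*Step 4: the cost of the bias.* For fixed $t$, the function
$$r\mapsto(e^{brA^\top}-I)K^\top g_{t+br}+e^{brA^\top}K^\top p^K_{t+br}$$
is within $O(b^2)$ of an affine function on $[0,1]$. Affine functions integrate to zero against $\psi$. So (2) and Cauchy–Schwarz give
$$I_1\le C(1+Th+Tb^4)+Cb^2\sqrt{T\mathcal E}\le\frac\delta b\mathcal E+C\Big(1+Th+Tb^4+\frac{Tb^5}\delta\Big).$$

The terms in $\mathcal E$ cancel, leaving
$$R_3\le C+CT\Big(h+b^4+\frac{\bar\varepsilon}b+\delta^2+\delta b^2+\frac{b^5}\delta\Big).$$
With $b=\bar\varepsilon^{3/13}$ and $\delta=\bar\varepsilon^{5/13}$, each term in parentheses is at most $\bar\varepsilon^{10/13}$. ∎

## G Proof of Theorem 2

We construct random instances that satisfy the assumptions in every realization, and we bound the average of $J(\mathcal A)-J(K)$ from below. Some realization then attains the bound.

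It suffices to verify the cost assumptions with a constant $C$ in place of $G$, since the costs can be rescaled. Throughout, $\varepsilon$ is sufficiently small.

### G.1 The hidden disturbance

Choose unit vectors $v,\tilde v$ with $\langle\tilde v,BKv\rangle=\|BK\|>0$. Fix $\phi\in C_c^\infty(0,1)$ with $\phi\ge0$ and $\int\phi=1$.

Divide time into cells $I_i=[i\tau,(i+1)\tau)$, where $1/\tau$ is an integer. Each choice of $\tau$ below is rounded down to such a value, which changes it by at most a factor of two.

Let $Z$ be a standard Brownian motion, and let $s_i=\operatorname{sign}(Z_{(i+1)\tau}-Z_{i\tau})$. For $t\in I_i$, set
$$\phi_t=\phi(t/\tau-i),\qquad x_t^K=a\,s_i\phi_tv,\qquad w_t=\dot x^K_t-A_Kx^K_t,\qquad a=c_0\tau^2 .$$
For a small constant $c_0$, Assumption 1 holds. By construction, $x^K$ is the state under gain $K$.

For $t\in I_i$, the disturbance in $I_i$ contributes to the learner's state the amount
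$$\int_{i\tau}^te^{A(t-r)}w_r\,dr=x_t^K+\int_{i\tau}^te^{A(t-r)}BKx_r^K\,dr=O(a). \tag{9}$$
Let $V_t$ be $\zeta_t$ with (9) subtracted from its state component. It is a function of the record at time $t$ and the signs $s_0,\dots,s_{i-1}$. Moreover,
$$\zeta_t-\zeta_t^K=V_t+s_id_t,\qquad d_t=\big(O(a\tau),\ a\phi_tKv\big), \tag{10}$$
where $d_t$ is deterministic.

Let $P_t$ be the joint law of the whole path $Z$ and the record at time $t$. Let $Q_t$ be the corresponding law when $w$ is set to zero on $I_i$ and the costs are unchanged. Under both laws, $V_t$ denotes the same function of the record and the earlier signs. Put $\mathcal D_t=\mathrm{KL}(P_t\|Q_t)$.

**Lemma 8.** *For any costs determined by $Z$, we have $\int_0^T\mathcal D_t\,dt\le CT\tau^5/\varepsilon$.*

*Proof.* Condition on $Z$ and the seed. Each measurement time, and the input up to that time, is then determined by the earlier measured values.

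The conditional means of a measurement under the two laws agree before $i\tau$. By (9), they differ by $O(a)$ on $[i\tau,t]$. The chain rule for relative entropy gives
$$\mathcal D_t\le Ca^2\sigma^{-2}\,\mathbb E[\text{number of measurements in }I_i].$$
There are at most $T/h$ measurements, so the integral is at most $Ca^2\tau T/(\sigma^2h)$. ∎

**Lemma 9.** *Suppose $\mathbb E_Q[e^{\alpha X}\mid V]\le e^{\alpha^2\varsigma^2/2}$ for all real $\alpha$, and $X,V$ are square integrable under $P$. Then, for every vector $\ell$,*
$$\mathbb E_P\big[X\langle\ell,V\rangle-\tfrac14\|V\|^2\big]\le2\varsigma^2\|\ell\|^2\,\mathrm{KL}(P\|Q).$$

*Proof.* Assume $\ell\neq0$, and take $\alpha=\langle\ell,V\rangle/(2\varsigma^2\|\ell\|^2)$ and $F=\alpha X-\alpha^2\varsigma^2/2$. The entropy inequality [4] states that $\mathbb E_PF\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^F$. The last term is nonpositive. Multiply by $2\varsigma^2\|\ell\|^2$ and use $\langle\ell,V\rangle^2\le\|\ell\|^2\|V\|^2$. ∎

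In cases (b)–(d), our costs are at least $\frac12\|\zeta\|^2-C$. We may therefore assume $\mathbb E\int\|\zeta_t\|^2dt<\infty$ in those cases, since otherwise the average regret is infinite.

### G.2 Cases (a) and (c)

**Case (a).** Take $c_t=\|u+Kx\|$, so that $J(K)=0$. By (10),
$$u_t+Kx_t=V'_t+s_id'_t,\qquad d'_t=a\phi_tKv+O(a\tau),$$
where $V'_t$ is a linear function of $V_t$.

Under $Q_t$, the sign $s_i$ is uniform and independent of $V'_t$. At least one sign gives $\|V'_t+s_id'_t\|\ge\|d'_t\|$. By Pinsker's inequality, this event has $P_t$-probability at least $\frac12-\sqrt{\mathcal D_t/2}$. Lemma 8 and Cauchy–Schwarz give
$$\mathbb EJ(\mathcal A)\ge Ta\big(c-C\sqrt{\tau^5/\varepsilon}\big).$$
Taking $\tau$ to be a small multiple of $\varepsilon^{1/5}$ proves the bound $cT\varepsilon^{2/5}$.

**Case (c).** On $I_i$, take
$$c_t=\|\zeta\|^2+\tau s_i\phi_t\langle Kv,u\rangle .$$
The coefficients are bounded and Lipschitz, and $J(K)\le T(-c\tau^3+C\tau^4)$.

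A slow algorithm has not yet seen any cost that depends on $s_i$. Thus $s_i$ is independent of $u_t$ under $Q_t$. Lemma 9, with $X=-s_i$, $\varsigma=1$, $V=u_t$ and $\ell=\tau\phi_tKv$, gives $\mathbb Ec_t(\zeta_t)\ge-C\tau^2\mathcal D_t$. The average regret is therefore at least
$$T(c\tau^3-C\tau^4-C\tau^7/\varepsilon).$$
Taking $\tau$ to be a small multiple of $\varepsilon^{1/4}$ proves the bound $cT\varepsilon^{3/4}$.

### G.3 A linear cost that rewards only advance information

Let $L=64\log(1/\varepsilon)$ and $\sqrt\varepsilon\le q\le1$. For each unit block $[l,l+1]$, let $\theta_l$ be the first time $t\ge l$ at which
$$|Z_t-Z_r|\ge\sqrt{L(t-r+\varepsilon)}\quad\text{for some }r\in[l,t].$$

We claim that $\Pr(\theta_l\le l+1)\le\varepsilon$. Use a grid of mesh $\varepsilon$. A violating pair lies in an interval with grid endpoints and length $s\le2(t-r+\varepsilon)$. On that interval, $Z$ oscillates by at least $\sqrt{Ls/2}$. By the reflection principle, this has probability at most $4e^{-L/16}=4\varepsilon^4$ for each interval. There are $O(\varepsilon^{-2})$ intervals, which proves the claim.

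Within the block, define $Y_t=\sqrt q\,(Z_{t\wedge\theta_l}-Z_l)$ and $\chi_t=(l+1-t)^2$. Define the vectors $\ell_t$ and $\Gamma_t$ by
$$\langle\ell_t,\zeta\rangle=-\big\langle\tilde v,\ \dot\chi_tx+\chi_t(Ax+Bu)\big\rangle,\qquad\Gamma_t=Y_t\ell_t .$$
The path $\Gamma$ vanishes at both ends of every block. Extend it by zero to negative times. In every realization,
$$\|\Gamma_t\|\le C\sqrt{qL},\qquad\|\Gamma_t-\Gamma_r\|\le C\sqrt{qL(|t-r|+\varepsilon)}. \tag{11}$$

**Lemma 10.** *Suppose $c_t$ depends only on $Z$ up to time $t$, and that for some $\beta\ge0$ and all $\zeta$,*
$$\big|c_t(\zeta)-\|\zeta\|^2-\langle\Gamma_t,\zeta\rangle\big|\le\tfrac12\|\zeta\|^2+\beta .$$
*If $\tau$ is a sufficiently small constant multiple of $(\varepsilon^2/q)^{1/7}$, then every adaptive algorithm satisfies*
$$\mathbb E[J(\mathcal A)-J(K)]\ge T\big(c\,(q\varepsilon^5)^{1/7}-2\beta\big).$$

*Proof.* We have $\|\zeta^K_t\|\le Ca$ and $\frac12\|\zeta_t\|^2\ge\frac14\|V_t\|^2-Ca^2$. Hence
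$$c_t(\zeta_t)-c_t(\zeta^K_t)\ge\tfrac14\|V_t\|^2+Y_t\langle\ell_t,\zeta_t-\zeta^K_t\rangle-Ca^2-2\beta. \tag{12}$$

*Step 1: only future increments matter.* The disturbance cancels from the dynamics of $x-x^K$. Therefore
$$\langle\ell_t,\zeta_t-\zeta^K_t\rangle=-\frac d{dt}\Big(\chi_t\langle\tilde v,x_t-x^K_t\rangle\Big).$$
Its integral over the block is $\langle\tilde v,x_l-x^K_l\rangle$. This quantity is independent of the block's terminal value $Y_{l+1}$, which has mean zero. Subtracting $Y_{l+1}$ from $Y_t$ in (12) thus leaves the expected integral unchanged.

For $t\in I_i$, the vector $\zeta_t-\zeta^K_t$ is determined by the seed, the sensor noise, and $Z$ up to time $(i+1)\tau$. Put $X_t=Y_{(i+1)\tau}-Y_t$. The martingale property gives
$$\mathbb E\int_l^{l+1}Y_t\langle\ell_t,\zeta_t-\zeta^K_t\rangle dt=-\mathbb E\int_l^{l+1}X_t\langle\ell_t,V_t+s_id_t\rangle dt. \tag{13}$$

*Step 2: the benchmark's advantage.* For the unstopped process, Gaussian conditioning gives
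$$\mathbb E[(Z_{(i+1)\tau}-Z_t)s_i]=(i+1-t/\tau)\sqrt{2\tau/\pi}.$$
By the Itô isometry and $\Pr(\theta_l\le l+1)\le\varepsilon$, stopping changes $X_t$ by at most $\sqrt{q\tau\varepsilon}$ in $L^2$. Also, by (10),
$$-\langle\ell_t,d_t\rangle=a\chi_t\phi_t\|BK\|+O(a\tau).$$
We have $\chi_t\ge1/4$ on the first half of each block, and $\int(1-r)\phi(r)\,dr>0$. It follows that
$$-\int_0^T\mathbb E[X_ts_i]\,\langle\ell_t,d_t\rangle dt\ge Ta\sqrt{q\tau}\,\big(c-C\tau-C\sqrt\varepsilon\big)\ge c'T\sqrt q\,\tau^{5/2}. \tag{14}$$

*Step 3: the learner's advantage.* Under $Q_t$, the record and $(Z_r)_{r\le t}$ are jointly independent of the increments of $Z$ after $t$. Given them, $X_t$ is an increment of a continuous martingale with quadratic variation at most $q\tau$. Lemma 9 therefore applies with $\varsigma^2=q\tau$. Together with Lemma 8, it gives
$$\int_0^T\mathbb E\big[\tfrac14\|V_t\|^2-X_t\langle\ell_t,V_t\rangle\big]dt\ge-CTq\tau^6/\varepsilon. \tag{15}$$

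*Step 4: choice of $\tau$.* By (12)–(15), the average regret is at least
$$T\big(c\sqrt q\,\tau^{5/2}-Cq\tau^6/\varepsilon-C\tau^4-2\beta\big).$$
Take $\tau=c_1(\varepsilon^2/q)^{1/7}$. The ratio of the second term to the first is $O(c_1^{7/2})$. The ratio of the third to the first is $O(\sqrt{\tau^3/q})=O(\varepsilon^{1/14})$, because $q\ge\sqrt\varepsilon$. For small $c_1$ the first term dominates, and it has order $(q\varepsilon^5)^{1/7}$. ∎

### G.4 Cases (b) and (d)

The path $\Gamma$ is too rough for Assumption 2, so we average it over the recent past. For $r\ge\varepsilon$, let
$$\bar\Gamma(t,r)=\frac1r\int\phi\Big(\frac{t-t'}r\Big)\Gamma_{t'}\,dt' .$$
This depends only on $Z$ up to time $t$, and $\|\bar\Gamma\|\le C\sqrt{qL}$.

Each derivative of the kernel of order $j\ge1$ in $(t,r)$ has integral zero, has $L^1$ norm $O(r^{-j})$, and is supported in $[t-r,t]$. Subtracting $\Gamma_t$ inside the integral and using (11), we get
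$$\|\bar\Gamma-\Gamma_t\|\le C\sqrt{qLr},\qquad\|\partial_t\bar\Gamma\|+\|\partial_r\bar\Gamma\|\le C\sqrt{qL/r},\qquad\|\partial_r^2\bar\Gamma\|\le C\sqrt{qL/r^3}. \tag{16}$$

**Case (b).** Let the averaging window depend on $\zeta$:
$$c_t(\zeta)=\|\zeta\|^2+F_t(\zeta),\qquad F_t(\zeta)=\big\langle\bar\Gamma(t,\|\zeta\|^2+\varepsilon),\zeta\big\rangle .$$
Differentiation gives
$$\nabla^2F_t=2\big((\partial_r\bar\Gamma)\zeta^\top+\zeta(\partial_r\bar\Gamma)^\top\big)+2\langle\partial_r\bar\Gamma,\zeta\rangle I+4\langle\partial_r^2\bar\Gamma,\zeta\rangle\zeta\zeta^\top .$$
Here $\|\zeta\|\le\sqrt r$. So by (16), the quantities $\|\nabla^2F_t\|$, $|\partial_tF_t|$ and $\|\nabla F_t(0)\|$ are all at most $C\sqrt{qL}$.

Take $q=c_2/L$ for a small constant $c_2$. Then $I\preceq\nabla^2c_t\preceq3I$, and the assumptions of case (b) hold. Moreover,
$$|F_t(\zeta)-\langle\Gamma_t,\zeta\rangle|\le\tfrac12(\|\zeta\|^2+\varepsilon).$$
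Lemma 10, with $\beta=\varepsilon/2$, gives average regret at least $cT\varepsilon^{5/7}L^{-1/7}$.

**Case (d).** Use the fixed window $r=qL$:
$$c_t(\zeta)=\|\zeta\|^2+\langle\bar\Gamma(t,qL),\zeta\rangle,\qquad q=c_3\,\varepsilon^{5/13}L^{-14/13}.$$
For small $\varepsilon$, we have $q\ge\sqrt\varepsilon$ and $qL\le1$. By (16), the linear coefficient is bounded, Lipschitz in time, and within $CqL$ of $\Gamma_t$.

Lemma 10 therefore applies with $\beta=Cq^2L^2$. The average regret is at least
$$T\big(c(q\varepsilon^5)^{1/7}-Cq^2L^2\big)=T\varepsilon^{10/13}L^{-2/13}\big(c\,c_3^{1/7}-Cc_3^2\big).$$
The last factor is a positive constant when $c_3$ is small enough. This completes the proof of Theorem 2. ∎
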